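\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{parskip}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\rt}{\mathrm{root}}
\newcommand{\pa}{\mathrm{pa}}
\newcommand{\pth}{\mathrm{path}}

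\begin{document}

\title{PESTO: Polynomial-Time Offline Assortment Learning\\ under Coverage of a Single Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study offline assortment optimization when utilities are linear in $d$ features and customers follow a multinomial logit model, or a nested logit model of any depth with given nests and dissimilarities. Existing guarantees require the data to cover an optimal assortment or each of its items. The general pessimistic method, PASTA, also rests on a max-min program that has been solved only heuristically. We show that the data need to cover just one vector, a weighted centroid of the features in an optimal assortment, and that this suffices for learning in polynomial time. No optimal item has to be offered or to have an identified utility. We prove that the max-min program is NP-hard and bypass it with an algorithm, PESTO, that uses only convex programming and assortment optimization with known parameters. Given $n$ observations and a bound $C$ on the coverage coefficient of the centroid, its expected regret is $\widetilde O(C\sqrt{d/n})$. This rate is minimax optimal up to a logarithm. Conversely, an instance with an uncovered centroid cannot be learned once a suitable alternative of known revenue is added. The results come from a global tangent inequality, which shows that the optimal revenue is quasi-convex in the utilities. Among random utility models with regular i.i.d.\ noise, only the logit model has this property.
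\end{abstract}

\section{Introduction}\label{sec:intro}
A seller who decides which products to display must predict how customers will choose from assortments that were never tried. Often the only evidence is a log of past offers and purchases. Logit models with product features are the standard tool for this task, because features let the seller extrapolate to new assortments and new products. A log usually determines some feature coefficients well and others hardly at all. Two questions follow. What must the log reveal for a near-optimal assortment to be learnable? When it reveals enough, can such an assortment be computed?

Dong, Mo, Qi, Shi, Fang and Tarokh \cite{pasta23,pasta} introduced this offline problem and proposed the PASTA framework, which maximizes the worst-case revenue over a likelihood-ratio uncertainty set. Their guarantee assumes that an optimal assortment appears in the log. They treat the max-min program with an alternating heuristic, and they close by asking how weaker coverage conditions can be obtained beyond the multinomial logit (MNL) model. For MNL, it is enough to cover every item of an optimal assortment \cite{han}, or every one of their feature vectors \cite{zhang26}. Those methods are efficient because they assign each item its own worst-case utility. They are conservative for the same reason. When items share parameters, a parameter value that hurts one item may help another, and the separate worst cases cannot all occur.

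We answer both questions for MNL and for nested logit (NL) models of any depth. The relevant object is a single vector $\bar x$, a weighted average of the features in an optimal assortment. It is proportional to the gradient of that assortment's revenue in the parameter. A Taylor expansion would show that errors orthogonal to $\bar x$ matter only at second order. That observation is of little use offline, since errors in uncovered directions never become small. We prove a global statement: \emph{a change of parameter orthogonal to $\bar x$, however large, cannot lower the revenue of the optimal assortment.}

The same inequality gives an algorithm, which we call \textit{PEssimism via Subgradients of The Optimal revenue} (PESTO). It runs projected descent on the optimal revenue over the uncertainty set and returns one of the assortments met along the way. That assortment may have a poor worst-case revenue, and we show that maximizing the worst-case revenue is NP-hard. A regret guarantee asks for less. The descent controls an average of the losses of the visited assortments. Each loss is nonnegative, because no assortment beats the true optimum, so a small average forces most losses to be small.

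\noindent{\bf Major Contributions.}
(1) We prove a global tangent inequality for optimal assortments under NL models of any depth, with arbitrary revenues and any constraint closed under taking subsets (Theorem~\ref{thm:tangent}).
(2) We reduce pessimistic learning over any convex uncertainty set to assortment optimization with known parameters (Theorem~\ref{thm:general}), although the max-min program is NP-hard already for MNL with a cardinality constraint (Proposition~\ref{prop:hard}).
(3) We obtain regret $\widetilde O(C\sqrt{d/n})$ under coverage of the centroid alone, with no burn-in condition and no remainder involving individual items (Theorem~\ref{thm:main}). The condition is strictly weaker than item coverage. It is necessary in the sense of Theorem~\ref{thm:necessary}, and the rate is minimax optimal up to a logarithm (Theorem~\ref{thm:minimax}).
(4) We show that the underlying quasi-convexity fails for every regular i.i.d.\ noise law other than the Gumbel law (Proposition~\ref{prop:gumbel}).

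\noindent{\bf Paper Organization.} Section~\ref{sec:related} reviews earlier work. Section~\ref{sec:setup} states the problem and the obstacles to existing methods. Section~\ref{sec:pesto} develops PESTO and its guarantees. Section~\ref{sec:app} treats specific models and gives the lower bounds. Proofs not given in the text are in the appendices.

\section{Related Work}\label{sec:related}
\noindent{\bf Assortment Optimization.} With known parameters, polynomial-time algorithms exist for MNL under totally unimodular constraints \cite{dgt13}, for two-level NL without constraints or with cardinality constraints \cite{dgt14,gt14,ft15}, and for unconstrained NL of any depth \cite{lrt15}. We use them as subroutines. Our structural proof uses the classical formula that recovers NL utilities from market shares \cite{berry,verboven}. It also uses a relaxation in which the seller may lower utilities, studied in \cite{refined}.

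\noindent{\bf Offline Assortment Learning.} The bound of \cite{pasta} has order $\sqrt{d/(n\pi_S(s^\star))}$ up to logarithms, where $\pi_S(s^\star)$ is the probability that an optimal assortment is logged. Han et al.\ \cite{han} show that item coverage is necessary and sufficient for MNL with one free parameter per item. Lu et al.\ \cite{lu} study a distributionally robust version of the problem. The closest result to ours is that of Zhang et al.\ \cite{zhang26}, whose bound for MNL with features is governed by a weighted sum of the squared uncertainties of the optimal items. Our bound involves the uncertainty of one weighted sum of their features, and it can vanish while every item remains uncertain. This agrees with the lower bounds of \cite{han}, since no cancellation is possible when each item has its own parameter.

\noindent{\bf Pessimism.} When values are linear in the parameter, it is known that only the mean feature of the comparator needs to be covered; see Zanette et al.\ \cite{zanette}. In linear bandits the optimal value is automatically convex, a fact exploited in \cite{abeille}. Assortment revenue is nonlinear in both the parameter and the offered set, so these arguments do not apply directly.

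\noindent{\bf Robust Assortment Optimization.} Robust MNL and Markov chain problems are studied in \cite{rt12,desir}, and Wang et al.\ \cite{wang} show that randomized assortments can improve the worst-case revenue. Mai and Jaillet \cite{mai} solve robust pricing problems over convex uncertainty sets by convex optimization. Pairing a nominal solver with an online learner for the parameter is a known method \cite{bental,zinkevich}. Buchheim and Kurtz \cite{buchheim} use Carath\'eodory's theorem to replace a hard min-max problem with linear costs by a short list of solutions. For objectives convex in the parameter, Sturt \cite{sturt} proves that one decision attains the min-max value at all parameters that minimize the nominal optimum. That existence result is the analogue of the case $\Delta=0$ in Theorem~\ref{thm:general}. The device of repeating an assortment until a customer declines to buy comes from \cite{agrawal}, where it serves for estimation.

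\section{Offline Assortment Optimization without Item Coverage}\label{sec:setup}

\subsection{Offline Assortment Optimization with Features}
There are $N$ items with known revenues $r_j\in[0,1]$, and $0$ denotes no purchase. The feasible family $\bbS\subseteq 2^{[N]}$ is closed under taking subsets and contains a singleton of positive revenue. The seller observes i.i.d.\ pairs $(S_i,A_i)$, $i\le n$. Here $S_i$ follows an unknown distribution $\pi_S$ on subsets of $[N]$, and the choice $A_i\in S_i\cup\{0\}$ follows $p_0(\cdot|S_i)$. The revenue and regret of an assortment are
\[
\cV_0(s)=\sum_{j\in s}r_jp_0(j|s),\qquad \cR(s)=\max_{s'\in\bbS}\cV_0(s')-\cV_0(s).
\]

The choice model is specified by a known rooted tree whose leaves are the items. Each internal node $k$ has a known dissimilarity $\lambda_k\in(0,1]$, no larger than that of its parent. Let $\lambda_{\min}$ be the smallest of these. Given utilities $u\in\bbR^N$ and a nonempty assortment $s$, keep only the leaves in $s$ and their ancestors, and set
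\begin{equation}\label{eq:model}
W_j=e^{u_j}\quad(j\in s),\qquad W_k=\Big(\sum_{c\text{ child of }k}W_c^{1/\lambda_k}\Big)^{\lambda_k}.
\end{equation}
The customer leaves with probability $p(0|s;u)=1/(1+W_\rt)$. Otherwise she descends from the root, moving from $k$ to its child $c$ with probability $(W_c/W_k)^{1/\lambda_k}$, and buys the leaf she reaches. This defines $p(a|s;u)$, with $p(0|\emptyset;u)=1$. A tree of depth one with $\lambda_\rt=1$ gives MNL. Write
\[
\cV(s;u)=\sum_{j\in s}r_jp(j|s;u),\qquad \cV^\star(u)=\max_{s\in\bbS}\cV(s;u)\in(0,1).
\]
As in \cite{pasta}, we assume that a maximizer can be computed for any given $u$. We call such a procedure a \emph{planning oracle}.

Utilities have the form $u_j(\theta)=b_j+x_j^\top\theta$, with known features $x_j\in\bbR^d$ and known offsets $b_j$. We write $\theta$ in place of $u(\theta)$ in all of the notation above.

\begin{assumption}\label{as:model}\mbox{}\\
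(I) The parameter space $\Theta\subset\bbR^d$ is compact and convex, and $|x_j^\top\theta|\le B$ for all $j$ and all $\theta\in\Theta$.\\
(II) For a known $\zeta\in[0,1]$, some $\theta_0\in\Theta$ satisfies $e^{-\zeta}\le p_0(a|s)/p(a|s;\theta_0)\le e^{\zeta}$ for all $s$ and all $a\in s\cup\{0\}$.
\end{assumption}
The main case is correct specification, $\zeta=0$. Positive $\zeta$ will accommodate estimated dissimilarities.

Let $\widehat L_n(\theta)=-n^{-1}\sum_i\log p(A_i|S_i;\theta)$, and let $\widehat\theta_n$ minimize it over $\Theta$. PASTA uses the uncertainty set and the program
\begin{align}
\Omega_n&=\{\theta\in\Theta:\widehat L_n(\theta)\le\widehat L_n(\widehat\theta_n)+\alpha_n\},\label{eq:omega}\\
\widehat s&\in\argmax_{s\in\bbS}\ \min_{\theta\in\Omega_n}\cV(s;\theta).\label{eq:pasta}
\end{align}
The set $\Omega_n$ is convex by Lemma~\ref{lem:lip}.

\subsection{An Example without Item Coverage}\label{sec:example}
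Consider MNL with unit revenues, $\Theta=[-1,1]$ and $\theta_0=0$. Two new items have utilities $u_1=\theta$ and $u_2=-\theta$. Two old items have known utilities $u_3=u_4=-1/2$. Only the old items are logged, so $\Omega_n=\Theta$ for every $n$.

If two items may be offered, the optimum is $\{1,2\}$. Item-wise pessimism assigns utility $-1$ to both new items and selects $\{3,4\}$. Plugging in the maximum likelihood estimate $\widehat\theta_n=1$ selects item $1$ and an old item. Both rules have constant regret. Yet $e^\theta+e^{-\theta}\ge2$, so no value of $\theta$ lowers the revenue of $\{1,2\}$, and \eqref{eq:pasta} finds it.

If only one item may be offered, both $\{1\}$ and $\{2\}$ are optimal. Now \eqref{eq:pasta} also has constant regret, since it selects an old item. In both versions, the coverage coefficient defined below equals zero.

\subsection{Hardness of the Max-Min Program}
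The example shows the value of treating the items jointly. Doing so through \eqref{eq:pasta} is intractable, even when planning amounts to sorting.

\begin{proposition}\label{prop:hard}
Consider MNL with unit revenues, zero offsets, $\bbS=\{s:|s|\le K\}$, a Euclidean ball $\Theta$, $B\le1$ and any $\alpha_n\ge1/n$. It is NP-hard to solve \eqref{eq:pasta} with additive error less than $1/(16K^2n)$, even if every item appears in the log.
\end{proposition}

\section{Pessimistic Learning through the Optimal Revenue}\label{sec:pesto}

\subsection{A Global Tangent Inequality}
The revenue of a fixed assortment is in general neither monotone nor quasi-convex in $u$. Under MNL, for instance, if an assortment of positive revenue contains two zero-revenue items with utilities $t$ and $-t$, its revenue has a strict maximum at $t=0$. Optimality rules out this behavior.

\begin{theorem}\label{thm:tangent}
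Let $s$ be optimal at $u$, let $\rho=\cV^\star(u)$, and put
\begin{equation}\label{eq:w}
w=\frac{\nabla_u\cV(s;u)}{\rho\,p(0|s;u)}.
\end{equation}
Then $w$ is a probability vector supported on $s$. For every $u'\in\bbR^N$, with $m=w^\top(u'-u)$,
\begin{equation}\label{eq:tangent}
\cV(s;u')\ \ge\ \rho+\rho\,p(0|s;u')\,(e^m-1)\ \ge\ \rho\min\{1,e^m\}.
\end{equation}
In particular, $\cV^\star$ is nondecreasing and quasi-convex on $\bbR^N$.
\end{theorem}

For MNL, \eqref{eq:tangent} is a consequence of Jensen's inequality. For NL, raising one utility also moves demand within nests, and the proof in Appendix~\ref{app:tangent} works with the inverse of the demand map.

\begin{definition}[Centroid]
For $s$ optimal at $u$, its \emph{centroid} is $\bar x(s,u)=\sum_{j\in s}w_jx_j$, with $w$ as in \eqref{eq:w}. Let $\cG$ be the convex hull of the centroids of all assortments that are optimal at $\theta_0$.
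\end{definition}
If the optimum is unique, $\cG$ is a single vector.

\subsection{PESTO Framework}
Algorithm~\ref{alg:pesto} accepts any compact convex set $\Omega$. It alternates between planning and a parameter step against the current centroid. A \emph{margin} $\tau\ge0$ is added to all utilities before planning.

\begin{algorithm}[h]
\caption{PESTO}\label{alg:pesto}
\begin{algorithmic}[1]
\State {\bf Input:} set $\Omega$; margin $\tau\ge0$; accuracy $\varepsilon>0$; positive bounds $G\ge\max_j\|x_j\|_2$ and $D\ge\operatorname{diam}(\Omega)$
\State $T\gets\lceil(2GD/\varepsilon)^2\rceil$; \ $\eta\gets D/(G\sqrt T)$; \ choose $\theta_1\in\Omega$
\For{$t=1$ {\bf to} $T$}
\State $u^t\gets u(\theta_t)+\tau\one$
\State $s_t\gets$ an optimal assortment at $u^t$; \ $\rho_t\gets\cV(s_t;u^t)$; \ $\bar x_t\gets\bar x(s_t,u^t)$
\State $\theta_{t+1}\gets$ a point of $\Omega$ within $\eta\varepsilon/(2D)$ of the projection of $\theta_t-\eta\bar x_t$ onto $\Omega$
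\EndFor
\State {\bf Output:} $(s_t,\rho_t,\bar x_t,\theta_t)_{t\le T}$
\end{algorithmic}
\end{algorithm}

The loop resembles the heuristic of \cite{pasta}, which also alternates planning with small gradient steps. PESTO normalizes the gradient, projects, allows a margin, and makes its decision from the whole trajectory.

It uses $T$ oracle calls and $T$ approximate projections. Each centroid is obtained by differentiating the recursion \eqref{eq:model}. We count arithmetic operations, exponentials and logarithms at unit cost. If $\Theta$ is a ball or a box, projections onto $\Omega_n$ take polynomial time (Appendix~\ref{app:time}). PESTO then runs in time polynomial in the input size and $GD/\varepsilon$ whenever planning takes polynomial time.

\subsection{General Regret Guarantees}
Fix $\theta_0\in\Omega$ and write $\cR(s;\theta_0)=\cV^\star(\theta_0)-\cV(s;\theta_0)$. Define
\[
\Delta=\cV^\star(\theta_0)-\min_{\theta\in\Omega}\cV^\star(\theta),\qquad
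\omega=\max_{j\in[N],\,\theta\in\Omega}|x_j^\top(\theta-\theta_0)|.
\]
For any $s^\star$ optimal at $\theta_0$, we have $\Delta\le\max_{\theta\in\Omega}\{\cV(s^\star;\theta_0)-\cV(s^\star;\theta)\}$. The right side is the regret bound for the exact solution of \eqref{eq:pasta} in \cite[Lemma~4.1]{pasta}. Call a margin $\tau$ \emph{adequate} if
\[
\cV^\star(u(\theta)+\tau\one)\ge\cV^\star(\theta_0)\quad\text{for all }\theta\in\Omega.
\]
The width of $\Omega$ in one direction controls both $\Delta$ and the required margin.

\begin{lemma}\label{lem:width}
Let $\psi=\min_{\bar x\in\cG}\max_{\theta\in\Omega}\bar x^\top(\theta_0-\theta)$. Every $\tau\ge\psi$ is adequate, and $\Delta\le\psi\,\cV^\star(\theta_0)$.
\end{lemma}
\begin{proof}
Note that $\psi\ge0$. Fix $\theta\in\Omega$. The minimizing $\bar x$ is an average of optimal centroids, so some optimal $s$ has $\bar x(s,\theta_0)^\top(\theta-\theta_0)\ge-\psi$. By \eqref{eq:tangent},
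\[
\cV(s;u(\theta)+\tau\one)\ge\cV^\star(\theta_0)\min\{1,e^{\tau-\psi}\}.
\]
Take $\tau\ge\psi$ for the first claim. For the second, take $\tau=0$ and use $1-e^{-\psi}\le\psi$.
\end{proof}

\begin{theorem}\label{thm:general}
Let $\Omega$ be compact and convex, and let $\theta_0\in\Omega$.

(a) {\sc [Adequate margin]} If $\tau$ is adequate and $t$ is uniform on $[T]$, then
\[
\bbE\,\cV(s_t;\theta_0)\ge e^{-(\tau+\varepsilon)}\,\cV^\star(\theta_0).
\]
One can also select from the output, deterministically and in polynomial time, an assortment $\widehat s$ with $\cV(\widehat s;\theta_0)\ge e^{-(d+2)(\tau+\varepsilon)}\cV^\star(\theta_0)$.

(b) {\sc [No margin]} If $\tau=0$ and $t$ is drawn with probability proportional to $1/\{\rho_t\,p(0|s_t;\theta_t)\}$, then
\[
\bbE\,\cR(s_t;\theta_0)\le e^{2\omega}(\Delta+\varepsilon).
\]

(c) {\sc [Redrawing]} Let $\tau=0$. Draw $t$ with probability proportional to $1/\rho_t$, offer $s_t$ until a customer buys nothing, and repeat with independent draws. Under every $\theta\in\Omega$, the long-run revenue per customer is almost surely at least $\min_{\theta'\in\Omega}\cV^\star(\theta')-\varepsilon$. The long-run regret under $\theta_0$ is therefore at most $\Delta+\varepsilon$.
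\end{theorem}

Parts (a) and (b) commit to one assortment. Part (a) loses no factor that depends on the range of the utilities, but it needs a margin. Part (b) needs no tuning and recovers the guarantee of the NP-hard program up to $e^{2\omega}$. This factor is at most $e^{4B}$ when $\Omega\subseteq\Theta$, and it tends to one when all utilities are estimated consistently. The rule in (c) observes whether a sale occurred, but it estimates nothing after deployment. Its worst-case revenue is within $\varepsilon$ of that of a seller who is told $\theta$.

The factor in (b) cannot be made polynomial.

\begin{proposition}\label{prop:hard2}
Let $\Lambda$ be a polynomial in $(N,d,B)$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in the input size, $B$ and $1/\varepsilon$ returns an assortment with $\bbE\,\cR(\widehat s;\theta_0)\le\Lambda\cdot(\Delta+\varepsilon)$ for all $\theta_0\in\Omega$. This holds for MNL with a cardinality constraint and a Euclidean ball $\Omega$.
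\end{proposition}

\subsection{Validity of the Uncertainty Set and the Main Result}
We now bound $\psi$ for the set $\Omega_n$. With $x_0=0$, let
\[
\Sigma=\bbE_{S\sim\pi_S}\big[\operatorname{Cov}_{A\sim p(\cdot|S;\theta_0)}(x_A)\big].
\]
For MNL this is the Fisher information. All choice probabilities are positive, so $h^\top\Sigma h=0$ exactly when $x_j^\top h=0$ for every item logged with positive probability. The range of $\Sigma$ is thus the span of the logged features. Put $\|h\|_\Sigma=(h^\top\Sigma h)^{1/2}$. Let $\|y\|_{\Sigma^\dagger}=(y^\top\Sigma^\dagger y)^{1/2}$ for $y$ in the range of $\Sigma$, and $\|y\|_{\Sigma^\dagger}=\infty$ otherwise.

\begin{definition}[Centroid Coverage]
The \emph{centroid coverage coefficient} is $\cC=\min_{\bar x\in\cG}\|\bar x\|_{\Sigma^\dagger}$.
\end{definition}

For $\delta\in(0,1)$, set $B_\lambda=4B/\lambda_{\min}$ and
\begin{equation}\label{eq:alpha}
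\alpha_n=\frac{3\{d\log(1+nB_\lambda)+\log(2/\delta)+1\}}{n}+3\zeta^2,\qquad
\beta_n=4(2+B_\lambda)\sqrt{\alpha_n}.
\end{equation}

\begin{lemma}\label{lem:valid}
Under Assumption~\ref{as:model}, with probability at least $1-\delta$, we have $\theta_0\in\Omega_n$ and $\|\theta-\theta_0\|_\Sigma\le\beta_n$ for all $\theta\in\Omega_n$. This remains true if $\widehat\theta_n$ minimizes $\widehat L_n$ only up to an error $\alpha_n$.
\end{lemma}

\begin{theorem}[Main Result]\label{thm:main}
Under Assumption~\ref{as:model}, suppose that $\cC<\infty$ and run PESTO on $\Omega_n$ with $\alpha_n$ from \eqref{eq:alpha}. With probability at least $1-\delta$ over the data, the following hold, where expectations refer to the final draw.

(i) For any $C\ge\cC$, the margin $\tau=C\beta_n$ and the uniform draw give
\[
\bbE\,\cR(s_t)\le C\beta_n+\varepsilon+2\zeta.
\]
The deterministic selection gives $\cR(\widehat s)\le(d+2)(C\beta_n+\varepsilon)+2\zeta$.

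(ii) With $\tau=0$ and no knowledge of $\cC$, the draw in Theorem~\ref{thm:general}(b) gives
\[
\bbE\,\cR(s_t)\le e^{4B}(\cC\beta_n+\varepsilon)+2\zeta.
\]
If $\zeta=0$, the redrawing rule has long-run regret at most $\cC\beta_n+\varepsilon$.

More generally, and even if $\cC=\infty$, the same statements hold with $\cC\beta_n$ replaced by
\begin{equation}\label{eq:soft}
\psi_n=\min_{\bar x\in\cG,\ y\in\bbR^d}\big\{\beta_n\|y\|_{\Sigma^\dagger}+\operatorname{diam}(\Theta)\,\|\bar x-y\|_2\big\}
\end{equation}
and $C\beta_n$ replaced by any margin $\tau\ge\psi_n$.
\end{theorem}

For $\zeta=0$ and $\varepsilon=\delta=1/n$, the first bound in (i) has order $C(1+B/\lambda_{\min})\sqrt{d/n}$, up to a logarithm and the term $1/n$. Neither the number of items nor the size of the assortments appears in it.

When some optimal features lie outside the logged span, exact membership of the centroid in that span is typically a special property of $\theta_0$. This is the reason for stating \eqref{eq:soft}. The guarantee degrades only linearly in the distance from the centroid to the span, however far the individual items are from it.

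\section{Applications}\label{sec:app}

\subsection{Multinomial Logit (MNL) Model}
For MNL the centroid of an optimal assortment $s^\star$ is
\[
\bar x=\frac1{\rho^\star}\sum_{j\in s^\star}(r_j-\rho^\star)\,e^{u_j(\theta_0)}x_j,\qquad \rho^\star=\cV^\star(\theta_0).
\]
By \cite{dgt13}, Theorem~\ref{thm:main} gives a polynomial-time learner for any downward-closed family defined by totally unimodular constraints. This includes cardinality constraints and joint assortment and pricing with finite price menus. In Section~\ref{sec:example}, $\cG=\{0\}$ with capacity two and $\cG=[-1,1]$ with capacity one. So $\cC=0$ in both cases, and PESTO with $\tau=0$ and a uniform draw has expected regret at most $\varepsilon$.

The item-wise bound of \cite{zhang26} has no factor $\sqrt d$, and it can be smaller than ours when the features do not cancel. The two approaches combine. Given valid lower confidence bounds $\underline u_j$, intersect $\Omega_n$ with the half-spaces $u_j(\theta)\ge\underline u_j$. The result is convex, and monotonicity of $\cV^\star$ gives $\Delta\le\cV^\star(\theta_0)-\cV^\star(\underline u)$. The right side is the quantity that item-wise analyses bound. Parts (b) and (c) of Theorem~\ref{thm:general} then hold with the smaller of the two bounds on $\Delta$.

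\subsection{Nested Logit (NL) Model}
With the oracles of \cite{dgt14,gt14,ft15,lrt15}, PESTO takes polynomial time for unconstrained trees of any depth, and for two-level trees with cardinality constraints within or across nests. By the triangle inequality,
\[
\cC\le\sum_{j\in s^\star}w_j\|x_j\|_{\Sigma^\dagger}.
\]
The right side is finite whenever each item of $s^\star$ is logged with positive probability, in any company. For these models, Theorem~\ref{thm:main} thus contains the item coverage guarantee asked for in \cite{pasta}.

The dissimilarities may be estimated from an independent sample. When utilities are bounded and dissimilarities are bounded away from zero, the log choice probabilities are Lipschitz in $\lambda$. An estimate with error at most $\epsilon$ then satisfies Assumption~\ref{as:model}(II) with $\zeta=O(\epsilon)$, and Theorem~\ref{thm:main} applies with $\cC$ computed in the fitted tree. We do not treat dissimilarities that the data leave unidentified.

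\subsection{Other Random Utility Models}
The gradient of the revenue can be defined in any smooth choice model. Covering it is not sufficient in general.

\begin{proposition}\label{prop:gumbel}
Suppose that a customer maximizes $u_a+\xi_a$ over $a\in s\cup\{0\}$, where $u_0=0$ and the $\xi_a$ are i.i.d.\ with a bounded, continuous, positive density. Let $N=2$, with all assortments feasible. If the noise is not Gumbel, there are revenues and a value of $u_1$ such that $u_2\mapsto\cV^\star(u_1,u_2)$ has a common limit at $\pm\infty$ and a strictly larger maximum. At a maximizer, $\{1,2\}$ is the unique optimal assortment and the derivative of its revenue in $u_2$ is zero.
\end{proposition}

If $u_2$ is the only unknown, this zero gradient is covered by any log. Nevertheless, a log without item $2$ cannot exclude parameters with strictly smaller optimal revenue. Quasi-convexity also fails in the two-class logit example of \cite[Section~3.2]{pasta}. There, take unit revenues and let both items have weight $e^t$ in one class and $e^{-t}$ in the other. The optimal revenue is $2/3$ at $t=0$ and tends to $1/2$ as $t\to\pm\infty$.

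\subsection{Minimax Optimality}
In this subsection $\zeta=0$. A particular problem may be solvable without any data, for instance when one assortment dominates under every parameter. We therefore state necessity in the presence of one alternative with known revenue, such as an established product.

\begin{theorem}\label{thm:necessary}
Take any instance with $\theta_0$ in the interior of $\Theta$ and $\cC=\infty$. One can add an item with zero features, feasible only on its own and logged on its own with probability $1/2$, such that the following holds for some $\theta_1\in\Theta$ and $c>0$. The optimal assortments at $\theta_0$ are unchanged, the new item is optimal at $\theta_1$, and for every $n$ and every learning rule,
\[
\bbE_{\theta_0}\cR(\widehat s;\theta_0)+\bbE_{\theta_1}\cR(\widehat s;\theta_1)\ge c.
\]
\end{theorem}

Hence a rule that is consistent whenever the optimal assortment is logged must fail at $\theta_0$. If instead $\cC<\infty$, it stays finite after any such addition, and PESTO remains consistent. The rate in Theorem~\ref{thm:main} is also sharp.

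\begin{theorem}\label{thm:minimax}
For all $d,n\ge1$ and $C\ge5$, there is an MNL problem with $2d$ items, a cardinality constraint, $B=1$ and a fixed $\pi_S$, such that every learning rule satisfies
\[
\sup_{\theta_0:\ \cC\le C}\bbE_{\theta_0}\cR(\widehat s;\theta_0)\ge\frac1{400}\min\Big\{1,\ C\sqrt{\frac dn}\Big\}.
\]
\end{theorem}

This bound applies to rules of unlimited running time. PESTO matches it in polynomial time, up to a factor of order $\sqrt{\log n}$.

\section{Conclusion}
For MNL and NL models with features, offline assortment learning is governed by the coverage of one vector. This condition can be exploited in polynomial time at the minimax rate, although the natural max-min program is NP-hard. Both conclusions follow from the tangent inequality for optimal assortments. Our results do not cover latent class models, where the inequality is false, or nested models with unidentified dissimilarities. It would be interesting to know how many directions must be covered in those cases, and whether efficient learning remains possible.

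\appendix

\section{Main Technical Theorem: The Tangent Inequality}\label{app:tangent}
Fix a nonempty assortment $s$. For a node $k$, let $z_k=z_k(u)$ be the probability of buying an item at or below $k$, divided by $p(0|s;u)$. Thus $z_k$ is the sum of $z_j$ over the offered leaves $j$ at or below $k$. Let $\pth(j)$ consist of the nodes from the root to the leaf $j$, both included, and let $\pa(k)$ be the parent of $k$. With the conventions $\lambda_{\pa(\rt)}=1$ and $\lambda_j=0$ for leaves, put
\[
\sigma_k=\lambda_{\pa(k)}-\lambda_k\ge0,\qquad\text{so that}\qquad\sum_{k\in\pth(j)}\sigma_k=1.
\]
We have $z_\rt=W_\rt$, and $\log W_c-\log W_k=\lambda_k(\log z_c-\log z_k)$ for each child $c$ of $k$. Summing along a path gives the inversion formula of \cite{berry,verboven}:
\begin{equation}\label{eq:invert}
u_j=\sum_{k\in\pth(j)}\sigma_k\log z_k,\qquad j\in s.
\end{equation}
For fixed $\rho$, define $F(s;u)=\sum_{j\in s}(r_j-\rho)z_j(u)$ and $F(\emptyset;u)=0$. Since $1/p(0|s;u)=1+\sum_{j\in s}z_j$,
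\begin{equation}\label{eq:F}
\cV(s;u)-\rho=p(0|s;u)\{F(s;u)-\rho\}.
\end{equation}

\begin{lemma}\label{lem:minorant}
Let $s\neq\emptyset$, $u$ and $\rho$ be arbitrary, and let $c_j=\partial F(s;u)/\partial u_j$ for $j\in s$. Then $\sum_jc_j=F(s;u)$. If all $c_j\ge0$, then
\[
F(s;u')\ge\sum_{j\in s}c_je^{u_j'-u_j}\qquad\text{for all }u'.
\]
\end{lemma}
\begin{proof}
Adding $t$ to all utilities multiplies every $z_j$ by $e^t$. Differentiating at $t=0$ gives the first claim.

View the right side of \eqref{eq:invert} as a smooth map $U$ of the leaf odds $z=(z_j)_{j\in s}$. Differentiating $U(z(u))=u$ shows that the square Jacobians $J_U$ and $J_z$ are inverse to each other. With $a_j=r_j-\rho$ we have $c^\top=a^\top J_z$, and hence $a^\top=c^\top J_U$. Let $z'=z(u')$. Each $z_k$ is a sum of leaf odds, so $(J_Uz')_j=\sum_{k\in\pth(j)}\sigma_kz_k'/z_k$. Therefore
\[
F(s;u')=a^\top z'=\sum_{j\in s}c_j\sum_{k\in\pth(j)}\sigma_k\frac{z_k'}{z_k}
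\ \ge\ \sum_{j\in s}c_j\prod_{k\in\pth(j)}\Big(\frac{z_k'}{z_k}\Big)^{\sigma_k}
=\sum_{j\in s}c_je^{u_j'-u_j}.
\]
The inequality is the weighted AM--GM inequality together with $c\ge0$. The last equality is \eqref{eq:invert}.
\end{proof}

\begin{lemma}\label{lem:sign}
If $s$ is optimal at $u$ and $\rho=\cV^\star(u)$, then $\partial F(s;u)/\partial u_j\ge0$ for all $j\in s$.
\end{lemma}
\begin{proof}
Every $s'\subseteq s$ is feasible. By \eqref{eq:F}, $F(s';u)\le\rho=F(s;u)$.

Extend $F$ to the box $Q=\prod_{j\in s}[0,e^{u_j}]$. A point $v\in Q$ offers the items with $v_j>0$ at utilities $\log v_j$, and $z_j=0$ when $v_j=0$. Each $z_j$ is continuous on $Q$. Where $v_j>0$, all weights on $\pth(j)$ are positive and continuous. Where $v_j=0$, use the bound $z_j\le v_j$, which follows from \eqref{eq:invert} because $z_k\ge z_j$ on $\pth(j)$.

So $F$ has a maximizer $v^\circ$ on $Q$. Its support $s^\circ$ is nonempty, since the maximum is at least $\rho>0$. Let $u^\circ=\log v^\circ\le u$ on $s^\circ$, and let $c^\circ$ be the gradient of $F(s^\circ;\cdot)$ at $u^\circ$. Lowering a coordinate of $u^\circ$ keeps the point in $Q$, so $c^\circ\ge0$. Lemma~\ref{lem:minorant} now gives
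\[
\rho\ge F(s^\circ;u)\ge\sum_{j\in s^\circ}c_j^\circ e^{u_j-u_j^\circ}\ge\sum_{j\in s^\circ}c_j^\circ=\max_QF.
\]
The corner $(e^{u_j})_{j\in s}$ has value $\rho$ and is therefore also a maximizer. Lowering a coordinate there cannot increase $F$, which proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tangent}]
Let $c=\nabla_uF(s;u)$. Differentiating \eqref{eq:F} at a point where $F=\rho$ gives $\nabla_u\cV(s;u)=p(0|s;u)\,c$. Hence $w=c/\rho$. By the two lemmas, $w$ is a probability vector on $s$, and
\[
F(s;u')\ge\rho\sum_jw_je^{u_j'-u_j}\ge\rho e^m,
\]
where the second step is Jensen's inequality. Substituting in \eqref{eq:F} proves the first inequality of \eqref{eq:tangent}. The second follows from $0\le p(0|s;u')\le1$.

If $u'\ge u$, then $m\ge0$, so $\cV^\star(u')\ge\cV^\star(u)$. If $u$ lies on a segment, one of its endpoints $u'$ has $m\ge0$, and again $\cV^\star(u')\ge\cV^\star(u)$. This proves monotonicity and quasi-convexity.
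\end{proof}

\section{Proofs of Results in Sections~\ref{sec:setup} and~\ref{sec:pesto}}

\subsection{Proof of Theorem~\ref{thm:general}}
We start with the standard estimate for online gradient descent \cite{zinkevich}. Fix $\theta\in\Omega$. Projection does not increase the distance to $\theta$, and the permitted projection error changes the squared distance by at most $\eta\varepsilon$. As $\|\bar x_t\|_2\le G$,
\[
\|\theta_{t+1}-\theta\|_2^2\le\|\theta_t-\theta\|_2^2-2\eta\,\bar x_t^\top(\theta_t-\theta)+\eta^2G^2+\eta\varepsilon.
\]
Summing over $t$ gives
\begin{equation}\label{eq:ogd}
\frac1T\sum_{t=1}^T\bar x_t^\top(\theta_t-\theta)\le\frac{GD}{\sqrt T}+\frac\varepsilon2\le\varepsilon\qquad\text{for all }\theta\in\Omega.
\end{equation}

\emph{Part (a).} Let $\rho^\star=\cV^\star(\theta_0)$ and $a_t=\tau+\bar x_t^\top(\theta_t-\theta_0)$. Adequacy gives $\rho_t\ge\rho^\star$. Apply \eqref{eq:tangent} with $u=u^t$ and $u'=u(\theta_0)$, so that $m=-a_t$. If $a_t<0$, its first inequality would give $\cV(s_t;\theta_0)>\rho_t\ge\rho^\star$, which is impossible. Hence
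\begin{equation}\label{eq:at}
a_t\ge0\qquad\text{and}\qquad\cV(s_t;\theta_0)\ge\rho^\star e^{-a_t}.
\end{equation}
By \eqref{eq:ogd}, the average of the $a_t$ is at most $\tau+\varepsilon$. Jensen's inequality proves the bound for the uniform draw.

For the deterministic selection, consider the vectors $(\bar x_t,\bar x_t^\top\theta_t)\in\bbR^{d+1}$. By Carath\'eodory's theorem, their average is a convex combination of at most $d+2$ of them. Such weights $\mu_t$ can be found by repeated Gaussian elimination, without knowing $\theta_0$. Since $a_t$ is a fixed affine function of this vector, $\sum_t\mu_ta_t\le\tau+\varepsilon$. Select the index with the largest weight. It has $\mu_t\ge1/(d+2)$, and all terms of the sum are nonnegative, so $a_t\le(d+2)(\tau+\varepsilon)$. Now use \eqref{eq:at}.

\emph{Parts (b) and (c).} Let $\underline\rho=\min_\Omega\cV^\star$ and $g_t(\theta)=1/\{\rho_t\,p(0|s_t;\theta)\}\ge1$. As $\tau=0$, we have $\rho_t\ge\underline\rho$. From \eqref{eq:tangent} and $e^m-1\ge m$,
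\[
g_t(\theta)\{\cV(s_t;\theta)-\underline\rho\}\ge\bar x_t^\top(\theta-\theta_t).
\]
Sum over $t$, and use \eqref{eq:ogd} and $\sum_tg_t(\theta)\ge T$. This gives
\begin{equation}\label{eq:weighted}
\frac{\sum_tg_t(\theta)\,\cV(s_t;\theta)}{\sum_tg_t(\theta)}\ge\underline\rho-\varepsilon\qquad\text{for all }\theta\in\Omega.
\end{equation}

In (c), a phase with assortment $s_t$ serves a geometric number of customers, with mean $1/p(0|s_t;\theta)$. By Wald's identity its mean revenue is $\cV(s_t;\theta)/p(0|s_t;\theta)$. Phases are i.i.d., so by the renewal-reward theorem the long-run revenue equals the left side of \eqref{eq:weighted}.

In (b), the draw has weights $g_t(\theta_t)$. Lemma~\ref{lem:lip} gives $e^{-\omega}\le g_t(\theta_t)/g_t(\theta_0)\le e^\omega$. Regrets are nonnegative, so
\[
\frac{\sum_tg_t(\theta_t)\,\cR(s_t;\theta_0)}{\sum_tg_t(\theta_t)}
\le e^{2\omega}\,\frac{\sum_tg_t(\theta_0)\,\cR(s_t;\theta_0)}{\sum_tg_t(\theta_0)}
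\le e^{2\omega}(\Delta+\varepsilon),
\]
where the last step is \eqref{eq:weighted} at $\theta_0$. \qed

\subsection{Proof of Lemma~\ref{lem:valid}}
We use the usual exponential-moment argument for likelihoods; see, e.g., \cite{tzhang}. Write $p_\theta=p(\cdot|\cdot;\theta)$ and
\[
H^2(p,p')=\frac12\,\bbE_S\sum_a\Big(\sqrt{p(a|S)}-\sqrt{p'(a|S)}\Big)^2,\qquad
Z(\theta)=\frac1n\sum_{i=1}^n\log\frac{p_0(A_i|S_i)}{p_\theta(A_i|S_i)}.
\]
Let $\gamma=d\log(1+nB_\lambda)+\log(2/\delta)+1$, so that $\alpha_n=3\gamma/n+3\zeta^2$.

In the seminorm $\max_j|x_j^\top\theta|$, the set $\Theta$ lies in a ball of radius $B$. By the volume bound it contains a $\lambda_{\min}/(2n)$-net with at most $(1+nB_\lambda)^d$ points. For each $\theta$,
\[
\bbE\,e^{-nZ(\theta)/2}=\{1-H^2(p_\theta,p_0)\}^n\le e^{-nH^2(p_\theta,p_0)}.
\]
By Markov's inequality and a union bound, with probability at least $1-\delta/2$ all net points satisfy $H^2(p_\theta,p_0)\le Z(\theta)/2+(\gamma-1)/n$. By Lemma~\ref{lem:lip}, moving to the nearest net point changes each log probability by at most $1/n$. It therefore changes $Z$ by at most $1/n$ and $H^2$ by at most $1/(2n)$. Hence
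\begin{equation}\label{eq:basic}
H^2(p_\theta,p_0)\le Z(\theta)/2+\gamma/n\qquad\text{for all }\theta\in\Theta.
\end{equation}

Next, the $\chi^2$-divergence of $p_0(\cdot|s)$ from $p_{\theta_0}(\cdot|s)$ is at most $(e^\zeta-1)^2\le3\zeta^2$. So $\bbE\,e^{nZ(\theta_0)}\le e^{3n\zeta^2}$, and with probability at least $1-\delta/2$,
\begin{equation}\label{eq:truth}
Z(\theta_0)\le3\zeta^2+\gamma/n.
\end{equation}

Suppose that \eqref{eq:basic} and \eqref{eq:truth} hold. Then $Z(\widehat\theta_n)\ge-2\gamma/n$, so $Z(\theta_0)-Z(\widehat\theta_n)\le\alpha_n$ and $\theta_0\in\Omega_n$. Every $\theta\in\Omega_n$ has $Z(\theta)\le Z(\theta_0)+2\alpha_n$, and hence $H^2(p_\theta,p_0)\le3\alpha_n/2$. The triangle inequality gives $H^2(p_\theta,p_{\theta_0})\le6\alpha_n$. By Lemma~\ref{lem:hell}, $\|\theta-\theta_0\|_\Sigma^2\le12(2+B_\lambda)^2\alpha_n\le\beta_n^2$. \qed

\subsection{Proof of Theorem~\ref{thm:main} and Running Time}\label{app:time}
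Work on the event of Lemma~\ref{lem:valid}. For $\theta\in\Omega_n$, $\bar x\in\cG$ and any $y$, the Cauchy--Schwarz inequality gives
\[
\bar x^\top(\theta_0-\theta)\le\beta_n\|y\|_{\Sigma^\dagger}+\operatorname{diam}(\Theta)\|\bar x-y\|_2.
\]
Thus $\psi\le\psi_n\le\cC\beta_n$. By Lemma~\ref{lem:width}, every $\tau\ge\psi_n$ is adequate and $\Delta\le\psi_n$. Apply Theorem~\ref{thm:general}, using $\omega\le2B$, $\cV^\star\le1$ and $1-e^{-a}\le a$. This bounds the regret under $\theta_0$. The total variation distance between $p_0(\cdot|s)$ and $p(\cdot|s;\theta_0)$ is at most $1-e^{-\zeta}\le\zeta$. So $\cR(s)\le\cR(s;\theta_0)+2\zeta$ for all $s$, which completes the proof. \qed

For the running time, let $\Theta$ be a ball or a box. By Lemma~\ref{lem:lip}, $\widehat L_n$ is convex and $(2G/\lambda_{\min})$-Lipschitz. Its value and gradient take polynomial time, so the ellipsoid method \cite{gls} finds an $\alpha_n$-minimizer $\widehat\theta_n$. The set $\Omega_n$ contains the copy of $\Theta$ shrunk toward $\widehat\theta_n$ by the factor $\min\{1,\alpha_n\lambda_{\min}/(2G\operatorname{diam}\Theta)\}$. The same method therefore finds, in time polynomial in the input size and $\log(1/\nu)$, a point of $\Omega_n$ whose squared distance to a given point is within $\nu^2$ of the minimum. By convexity, such a point lies within $\nu$ of the projection.

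\subsection{Proofs of Propositions~\ref{prop:hard} and~\ref{prop:hard2}}
We reduce from the NP-complete problem Exact Cover by 3-Sets \cite{gj}. Given triples $E_1,\dots,E_N\subseteq[3K]$, it asks whether $K$ of them cover $[3K]$. Use MNL with unit revenues, capacity $K$, $d=3K$ and
\[
x_j=K\one_{E_j}-\one,\qquad\text{so that}\qquad\|x_j\|_2\le\sqrt3K,\quad\|x_j\|_\infty\le K.
\]
If $s$ is an exact cover, then $\sum_{j\in s}x_j=0$, so $\sum_{j\in s}e^{x_j^\top\theta}\ge K$ for every $\theta$. Any other feasible $s$ misses some element $i$, and then $x_j^\top\be_i=-1$ for all $j\in s$.

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
Let $\Theta$ be the ball of radius $1/(2K)$ about the origin, so that $B\le1$. The log shows each singleton twice, once with a purchase and once without. Thus $n=2N$ and
\[
\widehat L_n(\theta)-\widehat L_n(0)=\frac1N\sum_j\log\cosh(x_j^\top\theta/2)\in\Big[0,\ \max_j(x_j^\top\theta)^2/8\Big].
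\]
With $\kappa=1/(2Kn)$, it follows that $\kappa\be_i\in\Omega_n$ for every $i$. An exact cover has worst-case revenue at least $K/(1+K)$. Any other feasible assortment has worst-case revenue at most
\[
\frac{Ke^{-\kappa}}{1+Ke^{-\kappa}}\le\frac K{1+K}-\frac{\kappa}{8K}=\frac K{1+K}-\frac1{16K^2n}.
\]
A solution with smaller additive error is therefore an exact cover whenever one exists.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hard2}]
Set all offsets to $M$, and let $\Theta=\Omega$ be the ball of radius $2M$. We may take $B=4KM$ and assume $\Lambda\ge1$. Choose a polynomially bounded integer $M$ with $\Lambda e^{-M}\le1/(24K)$, and let $\varepsilon=1/(24K\Lambda)$.

Suppose that an exact cover exists. Then $\cV^\star\ge1-e^{-M}$ on $\Omega$, so $\Delta\le e^{-M}$ for every $\theta_0\in\Omega$. The assumed algorithm thus has expected regret at most $1/(12K)$ at every $\theta_0$. At $\theta_0=2M\be_i$, an assortment that misses $i$ has revenue at most $Ke^{-M}$ and regret at least $1/2$. The output therefore misses $i$ with probability at most $1/(6K)$. Its distribution does not depend on $\theta_0$, so a union bound over the $3K$ elements shows that it is an exact cover with probability at least $1/2$. Covers can be verified, so $\mathrm{NP}=\mathrm{RP}$.
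\end{proof}

\section{Proofs of Results in Section~\ref{sec:app}}

\subsection{Proof of Proposition~\ref{prop:gumbel}}
Given $u_1$, let $q=p(1|\{1\})$ and take $(r_1,r_2)=(1,q)$. Then $\cV(\{1\})=q$ and $\cV(\{2\})<q$. Also $\cV(\{1,2\})$ is differentiable in $u_2$ and tends to $q$ as $u_2\to\pm\infty$. If it exceeds $q$ for some $(u_1,u_2)$, all claims follow. We assume that it never does, and show that the noise is Gumbel.

Let $P_a=p(a|\{1,2\})$. The assumption reads $P_1+qP_2\le q$, that is, $P_1\le q(P_0+P_1)$. The noise is i.i.d.\ and only utility differences matter, so we may exchange the alternatives $0$ and $1$. This gives $P_0\le(1-q)(P_0+P_1)$, and both inequalities must be equalities. By symmetry, the odds between any two alternatives are unaffected by the third. This is Luce's axiom, and the remaining step is due to Yellott \cite{yellott}. We include it for completeness.

The odds $O(t)$ at utility difference $t$ are continuous and strictly increasing, and they satisfy $O(t+t')=O(t)O(t')$. After rescaling, $O(t)=e^t$, so all choice probabilities are logit. For real $a,b$ and $c=\log(e^a+e^b)$, it follows that
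\[
\max\{a+\xi_1,b+\xi_2\}-\xi_0\quad\text{and}\quad c+\xi_1-\xi_0
\]
have the same law. The difference $\xi_1-\xi_0$ is logistic, so the characteristic function of $\xi_0$ has no zeros and $\xi_0$ can be cancelled. The distribution function $\Phi$ of the noise thus satisfies $\Phi(-a)\Phi(-b)=\Phi(-c)$. Hence $v\mapsto-\log\Phi(-\log v)$ is additive and monotone on $(0,\infty)$, and so it is linear. This is the Gumbel law. \qed

\subsection{Proof of Theorem~\ref{thm:necessary}}
Since $\cC=\infty$, the compact convex set $\cG$ is disjoint from the range of $\Sigma$. Strict separation gives $h\in\ker\Sigma$ with $\bar x^\top h<0$ for all $\bar x\in\cG$. Every assortment $s$ optimal at $\theta_0$ satisfies
\[
\nabla_\theta\cV(s;\theta_0)^\top h=\cV^\star(\theta_0)\,p(0|s;\theta_0)\,\bar x(s,\theta_0)^\top h<0.
\]
There are finitely many other assortments, each with a positive gap. So for small $t>0$, the point $\theta_1=\theta_0+th$ lies in $\Theta$ and $c=\{\cV^\star(\theta_0)-\cV^\star(\theta_1)\}/2$ is positive.

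Attach the new item to the root. Give it revenue $1$ and an offset for which its expected revenue, when offered alone, is $\cV^\star(\theta_0)-c\in(0,1)$. Log it with probability $1/2$, and otherwise draw from $\pi_S$. All logged items have $x_j^\top h=0$, so the data have the same law under $\theta_0$ and $\theta_1$. If a rule selects the new item with probability $q$, its expected regret is at least $qc$ under $\theta_0$ and at least $(1-q)c$ under $\theta_1$. \qed

\subsection{Proof of Theorem~\ref{thm:minimax}}
We use Assouad's method. The items are $(i,\pm)$ for $i\in[d]$, with features $\pm\be_i$, offsets $-\log d$ and unit revenues. The capacity is $d$ and $\Theta=[-1,1]^d$. The log shows $s_+=\{(i,+):i\in[d]\}$ with probability $q=18/C^2$, and the empty set otherwise. Let
\[
\kappa=\min\Big\{\frac12,\sqrt{\frac d{6nq}}\Big\},\qquad\theta_v=\kappa v,\quad v\in\{\pm1\}^d.
\]

\emph{Coverage.} If $\|\theta\|_\infty\le1/2$, the choice probabilities on $s_+$ satisfy $P_0\ge1/3$ and $1/(6d)\le P_i\le4/(3d)$ for $i\in[d]$. With $P=(P_1,\dots,P_d)$, the Cauchy--Schwarz inequality gives
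\[
\Sigma=q\{\operatorname{diag}(P)-PP^\top\}\succeq qP_0\operatorname{diag}(P)\succeq\frac q{18d}I.
\]
The optimum at $\theta_v$ is $\{(i,v_i):i\in[d]\}$, and its centroid is $v/d$. Hence $\cC^2\le18/q=C^2$.

\emph{Testing.} Let $v,v'$ differ only in coordinate $i$. The second derivative of the log-partition function in $\theta_i$ is $P_i(1-P_i)\le4/(3d)$. So the Kullback--Leibler divergence between the two laws of the data is at most
\[
nq\cdot\frac{(2\kappa)^2}2\cdot\frac4{3d}\le\frac12.
\]
By Pinsker's inequality their total variation distance is at most $1/2$. For uniform $v$, any estimator of $v$ therefore makes at least $d/4$ coordinate errors in expectation.

\emph{Regret.} Suppose that $\widehat s$ omits $M$ optimal items. It then contains at most $M$ other items, so its total weight is at most $e^\kappa-2\kappa M/d$. The optimal weight is $e^\kappa\le2$, and the regret is at least $2\kappa M/(9d)$. Estimate $v_i$ by $+1$ if $(i,+)\in\widehat s$, and by $-1$ otherwise. Each error corresponds to an omitted optimal item or an included suboptimal one, so there are at most $2M$ errors. Hence $\bbE M\ge d/8$, and the regret averaged over $v$ is at least
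\[
\frac\kappa{36}=\frac1{36}\min\Big\{\frac12,\ C\sqrt{\frac d{108n}}\Big\}\ge\frac1{400}\min\Big\{1,\ C\sqrt{\frac dn}\Big\}.\qquad\qed
\]

\section{Technical Lemmas}
The concavity in the next lemma is classical \cite{daganzo}.

\begin{lemma}\label{lem:lip}
For all $s$ and $a\in s\cup\{0\}$, the function $u\mapsto\log p(a|s;u)$ is concave and $(2/\lambda_{\min})$-Lipschitz in $\|\cdot\|_\infty$. For $a=0$ it is $1$-Lipschitz.
\end{lemma}
\begin{proof}
By induction on \eqref{eq:model}, each $\log W_k$ is convex and $1$-Lipschitz. The same holds for $\log(1+W_\rt)=-\log p(0|s;u)$. For $j\in s$, multiplying the branch probabilities gives
\[
\log p(j|s;u)=\frac{u_j}{\lambda_{\pa(j)}}-\sum_{k\in\pth(j)\setminus\{j\}}\Big(\frac1{\lambda_k}-\frac1{\lambda_{\pa(k)}}\Big)\log W_k-\log(1+W_\rt).
\]
The coefficients in the sum are nonnegative and add up to $1/\lambda_{\pa(j)}-1$. Both claims follow.
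\end{proof}

\begin{lemma}\label{lem:hell}
For all $\theta\in\Theta$, $\|\theta-\theta_0\|_\Sigma^2\le2(2+B_\lambda)^2H^2(p_\theta,p_{\theta_0})$.
\end{lemma}
\begin{proof}
Fix $s$ and let $h=\theta-\theta_0$. Let $P_k$ and $P_k'$ be the probabilities of buying at or below node $k$ under $\theta_0$ and $\theta$, and let $P_0,P_0'$ be the no-purchase probabilities. Put $\ell_k=\log(P_k'/P_k)$, including for $k=0$. By Lemma~\ref{lem:lip}, $|\ell_k|\le B_\lambda$ for leaves and for $k=0$, and hence for all nodes. Subtracting the two instances of \eqref{eq:invert} gives
\[
x_j^\top h+\ell_0=\sum_{k\in\pth(j)}\sigma_k\ell_k,\qquad j\in s.
\]
By Jensen's inequality along each path,
\[
\operatorname{Var}(x_A^\top h)\le\bbE(x_A^\top h+\ell_0)^2\le P_0\ell_0^2+\sum_{\text{nodes }k}\sigma_kP_k\ell_k^2.
\]
The elementary bound $|\ell|\le(2+|\ell|)\,|e^{\ell/2}-1|$ gives $P_k\ell_k^2\le(2+B_\lambda)^2(\sqrt{P_k'}-\sqrt{P_k})^2$. By the reverse triangle inequality, $(\sqrt{P_k'}-\sqrt{P_k})^2$ is at most the sum of $(\sqrt{P_j'}-\sqrt{P_j})^2$ over the offered leaves $j$ at or below $k$. The $\sigma_k$ sum to one on each path, so
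\[
\operatorname{Var}(x_A^\top h)\le(2+B_\lambda)^2\sum_{a\in s\cup\{0\}}\Big(\sqrt{P_a'}-\sqrt{P_a}\Big)^2.
\]
Averaging over $s\sim\pi_S$ completes the proof.
\end{proof}

\end{document}
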